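# Convex or NP-Hard: The Exact Dropout Window for Bilevel Data Cleaning with Sign Features and Exponential Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout has been proposed as a remedy for overfitting in bilevel data cleaning, but its theory stops at convergence to stationary points. We determine the global behavior of the dropout bilevel model for linear classifiers on $\pm1$ features, with the exponential loss or the marginalized logistic surrogate. Suppose both levels use the same dropout rate in $(0,1)$. Then a change of variables makes the problem convex for all data sets if and only if the rate lies in $[1/4,\,3-\sqrt6]\approx[0.25,0.55]$. Inside this window every stationary point is globally optimal. A single-loop, Hessian-free method reaches relative error $\epsilon$ in $O(d^3\epsilon^{-2}\log N)$ iterations, for $d$ features and $N$ training examples. For every fixed rational rate outside the window, the optimal value is NP-hard to approximate. The same is true if dropout is applied only at the lower level.

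We also prove that dropout controls overfitting when the clean data follow a naive Bayes model. In an explicit regime with $\log^2d$ validation examples and an adversarially corrupted training set, every near-optimal choice of weights attains the Bayes error exponent. Without dropout, the same regime admits minimizing sequences whose test error tends to one.

## 1 Introduction

Data cleaning is a standard application of bilevel optimization (Franceschi et al., 2017; Shaban et al., 2019). One has $N$ training examples $\xi_i$, some of them corrupted, and $m$ trusted validation examples $\eta_k$. With a loss $l$ and the sigmoid $\sigma$, one solves

$$\min_{\lambda\in\mathbb R^N}\ \frac1m\sum_{k=1}^m l(w(\lambda);\eta_k)\quad\text{s.t.}\quad w(\lambda)\in\operatorname*{Arg\,min}_w\sum_{i=1}^N\sigma(\lambda_i)\,l(w;\xi_i).\tag{1}$$

This fits one hyperparameter per training example to a small validation set, so it overfits easily. Yu et al. (2024) proposed averaging both objectives over dropout masks. They proved that a single-loop method drives the mean squared hypergradient to zero at rate $O(\ln T/\sqrt T)$, and they observed better test accuracy.

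Their work leaves two questions open. The objective is nonconvex in $\lambda$, so are its stationary points good solutions? And does dropout provably prevent overfitting?

We answer both questions for binary classification with a linear layer on fixed $\pm1$ features. The loss is the exponential loss or a marginalized logistic surrogate. This is the setting of boosting, and of a frozen network whose last hidden layer has sign activations. Within it, we prove the following.

- **An exact solution of the lower level.** After an invertible reweighting of the examples, each coordinate of the dropout solution is an explicit function of one weighted mean (Proposition 2). Without dropout, positive weights either yield no solution or can produce every classifier (Proposition 1).

- **A complete classification of dropout rates.** For each pair of rates on the two levels, the sign of one quartic decides between hidden convexity on all data and the existence of non-global local minima. In the second case, for rational rates, approximation is NP-hard. For equal rates, the convex case is the interval $[1/4,3-\sqrt6]$. If features may take the values $\pm1,\pm2$, every pair of rates is in the hard case (Theorem 1).

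- **A globally convergent method.** In the convex case, a single-loop method finds weights with relative error $\epsilon$ in $O(d^3\epsilon^{-2}\log N)$ passes over the data (Theorem 2).

- **A guarantee against overfitting.** For naive Bayes clean data and equal rates, we bound the test error of all near-optimal weights. The training set may be adversarial, provided it is independent of the validation set and some reweighting of it has nearly the clean mean. The $N$ hyperparameters enter only through $\log N$ (Theorem 3). Theorem 4 separates this from cleaning without dropout and from every method that uses only one of the two data sets.

### 1.1 Related Work

For single-level training, van der Maaten et al. (2014) derived the product formula (2) for the exponential loss and the logistic surrogate used here. Wager et al. (2013) and Helmbold & Long (2015) studied the regularizer that dropout induces. Wager et al. (2014) related naive Bayes to the limit in which almost all features are dropped. Our Proposition 2 gives an exact relation at rate $1/2$, using the example weights of AdaBoost (Freund & Schapire, 1997).

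Most analyses of bilevel methods, including Li et al. (2022) and Yu et al. (2024), guarantee stationarity. General bilevel programs are NP-hard (Vicente et al., 1994). The closest global result is by Xiao & Chen (2024), who proved global convergence of a penalty method for least-squares data cleaning under structural conditions on the data. Ivanova & Ablin (2023) showed that warm-started solvers can collapse onto very sparse weights. Our positive result needs no rank or correlation condition on the data, and it comes with matching hardness.

Generalization in bilevel training has mostly been studied through the stability of particular algorithms (Bao et al., 2021; X. Zhang et al., 2026). Y. Zhang et al. (2025) showed that meta-reweighting of wide networks filters noisy labels during a finite time window, under sign conditions on the tangent kernel. Driss et al. (2026) analyzed oracle subset selection in stylized regression models. Theorem 3 instead holds for all near-optimal weights, however long the optimizer runs.

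Outside bilevel optimization, list-decoding methods can use even fewer trusted examples when a constant fraction of the training set is clean (Charikar et al., 2017). Our subject is the bilevel model itself, and our bound depends on the amount of corruption only through $\log N$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_N$ for the probability simplex. For $\pi\in\Delta_N$ and a set $S$ of indices, $\pi(S)=\sum_{i\in S}\pi_i$. Scalar functions act on vectors coordinatewise.

An example has a label $y\in\{\pm1\}$ and features $x\in\{\pm1\}^d$, and the classifier is $\operatorname{sign}\langle w,x\rangle$. Only the *margin vector* $z=yx$ matters. The training margins are the columns $z_1,\dots,z_N$ of a matrix $Z$. The validation margins are $v_1,\dots,v_m$.

**Assumption 1.** *All margin vectors lie in $\{\pm1\}^d$, and each coordinate takes both signs on the training set.*

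The second condition is needed for the lower level to have a solution at all.

### 2.1 Dropout

Let $M$ be a diagonal mask with independent $\mathrm{Bernoulli}(p)$ entries. We call $p$ the *keep probability* and $1-p$ the *dropout rate*. By independence,

$$\log\mathbb E\,e^{-\langle Mw,z\rangle}=\Lambda_p(w;z):=\sum_{j=1}^d\ell_p(z_jw_j),\qquad \ell_p(s):=\log(1-p+pe^{-s}).\tag{2}$$

The loss of an example is $\chi(\Lambda_p(w;z))$, and all our results hold for both of the following choices.

- $\chi(s)=e^s$ gives the expected exponential loss under dropout.
- $\chi(s)=\log(1+e^s)$ gives the *marginalized logistic surrogate*. It is Jensen's upper bound on the expected logistic loss, and it equals the logistic loss when $p=1$.

Both functions are convex and increasing. They satisfy $0<\chi'\le\chi$, $\chi(0)\le1$, and $\chi'\ge1/2$ on $[0,\infty)$. Convexity of $\ell_p$ gives $\ell_p(s)\ge-ps$.

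## 3 Dropout in Bilevel Data Cleaning

Let $p$ and $p'$ be the keep probabilities at the lower and upper level. The lower-level solution depends on $\lambda$ only through $q_i=\sigma(\lambda_i)/\sum_l\sigma(\lambda_l)$, which ranges over all positive points of $\Delta_N$. We therefore study

$$\min_{q\in\Omega}\ \Phi(q):=\frac1m\sum_{k=1}^m\chi\big(\Lambda_{p'}(w(q);v_k)\big)\quad\text{s.t.}\quad w(q)\in\operatorname*{Arg\,min}_w\sum_{i=1}^Nq_i\,\chi\big(\Lambda_p(w;z_i)\big).\tag{3}$$

Here $\Omega$ is the set of $q\in\Delta_N$ on whose support every coordinate takes both signs. Under Assumption 1, $\Omega=\{q\in\Delta_N:\|Zq\|_\infty<1\}$. This set is convex and contains all positive $q$. We write $\Phi^*=\inf_\Omega\Phi$.

For $\chi=\exp$, problem (3) is model (9) of Yu et al. (2024) applied to (1). As in their data cleaning experiments, $\lambda$ is not masked.

We first record what happens without the lower-level mask.

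**Proposition 1.** *Let $p=1$ and let $z_1,\dots,z_N\in\mathbb R^d$ be arbitrary. Exactly one of the following holds.*

1. *The lower level has no solution for any positive $q$.*
2. *Every $w\in\mathbb R^d$ solves the lower level for some positive $q$.*

*The second case occurs if and only if $Z\pi=0$ for some positive $\pi$.*

The first case includes separable data, where weights are known to lose their effect on gradient descent (Soudry et al., 2018; Byrd & Lipton, 2019). In the second case, data cleaning just minimizes the validation loss over all classifiers, and the training set drops out of the problem.

From now on $p\in(0,1)$ and $p'\in(0,1]$ unless stated otherwise. Put

$$c=\frac p{1-p},\qquad r=\frac{1-p'}{p'},\qquad \varphi(s)=\frac{\sinh s}{c+\cosh s}.$$

The function $\varphi$ is an increasing diffeomorphism from $\mathbb R$ onto $(-1,1)$, with inverse

$$\psi(u)=\log\frac{cu+\sqrt{c^2u^2+1-u^2}}{1-u}.$$

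**Proposition 2.** *Suppose Assumption 1 holds. The lower level of (3) has a unique solution for $q\in\Omega$, and none for $q\in\Delta_N\setminus\Omega$. Define $\mathcal T(q)\in\Delta_N$ by $\mathcal T(q)_i\propto q_i\,\chi'(\Lambda_p(w(q);z_i))$. Then $\mathcal T$ is a diffeomorphism of $\Omega$ onto itself, and*

$$w(q)=\psi\big(Z\,\mathcal T(q)\big),\qquad \mathcal T^{-1}(\pi)_i\propto\frac{\pi_i}{\chi'(\Lambda_p(\psi(Z\pi);z_i))}.\tag{4}$$

At $p=1/2$ we have $\psi(u)=\log\frac{1+u}{1-u}$. So the dropout solution is exactly the naive Bayes rule for the weights $\pi=\mathcal T(q)$.

Let $h(u):=\ell_{p'}(\psi(u))$. In the variable $\pi$, the bilevel objective becomes

$$\Psi(\pi):=\Phi(\mathcal T^{-1}(\pi))=\frac1m\sum_{k=1}^m\chi\Big(\sum_{j=1}^dh\big(v_{kj}(Z\pi)_j\big)\Big).\tag{5}$$

Algorithm 1 works in this variable, so it needs no inner loop, Hessian, or sampled mask. Its multiplicative step is the Soft-Bayes update of Orseau et al. (2017). For $p'<1$, let $K=\max(1,1/c)\max(c,1/r)$.

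---

**Algorithm 1** Single-loop dropout data cleaning

1. Input: $\epsilon\in(0,1)$ and $T$. Set $\eta=\epsilon/(8Kd^2)$ and $\pi^0=(1/N,\dots,1/N)$.
2. For $t=0,\dots,T-1$:
   - $u=Z\pi^t$ and $w^t=\psi(u)$.
   - Let $\rho\in\Delta_m$ satisfy $\rho_k\propto\chi'(\Lambda_{p'}(w^t;v_k))$.
   - $g_j=\sum_k\rho_kv_{kj}h'(v_{kj}u_j)$.
   - $s_i^t=1-\langle g,z_i-u\rangle/(Kd)$.
   - $\pi_i^{t+1}=\pi_i^t(1+\eta s_i^t)/(1+\eta)$.
3. Output $\hat q=\mathcal T^{-1}(\pi^t)$ and $w(\hat q)=w^t$ for the $t<T$ with the smallest $\Psi(\pi^t)$.

---

## 4 Analysis of the Model and of Algorithm 1

By (5), the landscape is governed by the scalar function $h$. Define

$$Q(t)=2r\,(ct^3+3t^2+3ct+2c^2-1)+(t^2-1)\big(ct^2+(4-2c^2)t+c\big).$$

Call $(p,p')$ *convexifying* if $Q(t)\ge0$ for all $t>0$.

**Lemma 1.** *The function $h$ is convex on $(-1,1)$ if and only if $(p,p')$ is convexifying. Moreover:*

1. *$(p,p)$ is convexifying if and only if $\sqrt6-2\le p\le3/4$.*
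2. *$(1/2,p')$ is convexifying if and only if $p'\le2/3$.*
3. *$(p,1)$ is never convexifying.*

We call $q\in\Omega$ *stationary* if $\langle\nabla\Phi(q),q'-q\rangle\ge0$ for all $q'\in\Delta_N$. Our main theorem shows that Lemma 1 marks the exact boundary of tractability.

**Theorem 1.** *Consider (3) with fixed $p\in(0,1)$ and $p'\in(0,1]$.*

1. *Suppose $(p,p')$ is convexifying. For all data satisfying Assumption 1, $\Psi$ is convex and every stationary point of $\Phi$ is a global minimizer.*
2. *Suppose $(p,p')$ is not convexifying. For some data satisfying Assumption 1, $\Phi$ has a local minimizer in $\Omega$ that is not global. If $p,p'$ are rational, the following tasks are NP-hard on data satisfying Assumption 1:*
   - *approximating $\chi^{-1}(\Phi^*)$ to additive error $d^{1-\alpha}$, for any fixed $\alpha\in(0,1)$;*
   - *approximating $\Phi^*$ to a factor $1+N^{-5}$.*
3. *If the margins may take values in $\{\pm1,\pm2\}$, the conclusions of part 2 hold for every pair $(p,p')$.*

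**Remark 1.** For equal rates, the convex case is $1/4\le1-p\le3-\sqrt6$, which contains the default rate $1/2$ of Srivastava et al. (2014). For the exponential loss, the hardness factor is $\exp(d^{1-\alpha})$. By Lemma 1, masking only the lower level is always in the hard case.

**Remark 2.** The map $\lambda\mapsto q$ is a submersion. So in the convex case, every zero of the hypergradient in $\lambda$ is globally optimal. Suppose also that every coordinate takes both signs on the validation set. Then the validation loss is coercive in $w$, and by (4) the sublevel sets of $\Phi$ are compact. Any descent method on $\Omega$ whose limit points are stationary therefore converges in value to $\Phi^*$.

**Remark 3.** Part 3 shows that the restriction on the features cannot simply be removed. Quantized real features are nevertheless covered if dropout acts on their unary code. Let each feature be a sum of $B$ sign units that share one weight and are dropped independently, with mean margin $z_j\in[-1,1]$. Then

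$$\Lambda_p(w;z)=B\sum_j\Big[\tfrac{1+z_j}2\ell_p(w_j)+\tfrac{1-z_j}2\ell_p(-w_j)\Big].$$

This is affine in $z$, and the proofs of Proposition 2 and of part 1 apply with $\Omega=\{q\in\Delta_N:\|Zq\|_\infty<1\}$.

Next we give the complexity of Algorithm 1.

**Theorem 2.** *Suppose Assumption 1 holds and $(p,p')$ is convexifying. If $T>24K^2d^3\epsilon^{-2}\log N$, then $\Phi(\hat q)\le\Phi^*/(1-\epsilon)$. Each iteration uses $O((N+m)d)$ real arithmetic operations and evaluations of elementary functions.*

For equal rates in the window, $K\le3$. The bound involves no condition number of the data.

## 5 Overfitting with and without Dropout

We now turn to the test error. Let $P_\mu$ be the law on $\{\pm1\}^d$ with independent coordinates and mean $\mu$.

**Assumption 2.** *A clean example has a uniform label and an independent margin vector $z\sim P_\mu$, where $0<\|\mu\|_\infty\le1/2$. The validation examples are independent clean examples. The training set is arbitrary, but independent of the validation set.*

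Write $\operatorname{err}(w)=\mathbb P_{z\sim P_\mu}(\langle w,z\rangle\le0)$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $p=p'\in(0,1)$. Let $\delta\in(0,1/2)$ and $m\ge128\log(6d/\delta)$. Fix the training set and any $u^\circ\in\operatorname{conv}\{z_1,\dots,z_N\}$ with $\|u^\circ\|_\infty\le3/4$. Put*

$$\Xi=\|u^\circ-\mu\|^2+\sqrt{\frac{d\log(N/\delta)}m}+\|\mu\|\sqrt{\log(m/\delta)}+\log(m/\delta).$$

*With probability at least $1-\delta$, every $q\in\Omega$ with $\Phi(q)\le2\Phi^*$ satisfies*

$$\|\varphi(w(q))-\mu\|^2\le C\Xi,\qquad \operatorname{err}(w(q))\le\exp\Big(-\Big[\frac12-\frac{C\sqrt\Xi}{\|\mu\|}-C\|\mu\|_\infty^2\Big]\|\mu\|^2\Big).$$

*The constant $C$ depends only on $p$.*

Inside the window, this covers every stationary point and the output of Algorithm 1 with $\epsilon=1/2$. If the training set contains $n\gg\log d$ independent clean examples, we may take $u^\circ$ to be their mean. Then $\mathbb E\|u^\circ-\mu\|^2\le d/n$.

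The second term of $\Xi$ has the form of the rate of convex aggregation (Tsybakov, 2003). In comparison, the validation mean has squared error of order $d/m$. Apart from the logarithm, no estimator can improve this term.

**Proposition 3.** *Let $d$ be a power of two and $m\le d$. There is a training set with $N=2d$ such that every estimator $\hat\mu$ has $\mathbb E\|\hat\mu-\mu\|^2\ge\frac1{128}\sqrt{d/m}$ for some $\mu\in\operatorname{conv}\{z_i\}$ with $\|\mu\|_\infty\le1/4$ and $\|\mu\|^2\le\sqrt{d/m}$.*

Finally, we compare the alternatives in one regime. Call a training set *mirrored* if it consists of clean examples together with their label-flipped copies.

**Theorem 4.** *Suppose Assumption 2 holds with $\mu\in\{\pm d^{-1/4}\}^d$ and $m=\lceil\log^2d\rceil$, and let $d\to\infty$. Let the training set consist of $d$ independent clean examples and at most $d^{10}$ further examples with $\pm1$ features.*

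1. *Fix $p=p'\in(0,1)$. With probability tending to one, every $q$ with $\Phi(q)\le2\Phi^*$ has $\operatorname{err}(w(q))\le e^{-(1/2-o(1))\sqrt d}$. Every classifier has error at least $e^{-(1/2+o(1))\sqrt d}$.*
2. *Let $p=p'=1$ and let the training set be mirrored. With probability tending to one, there is a sequence of positive weights and lower-level solutions whose validation loss tends to $0$ and whose test error is at least $1-e^{-(1/2-o(1))\sqrt d}$.*
3. *Every rule that uses only the validation set has expected error at least $e^{-O(\log^2d)}$ for some such $\mu$. Every rule that uses only the unordered mirrored training set has expected error at least $1/2$ for some such $\mu$.*

**Remark 4.** The two masks do different jobs. The lower-level mask confines the classifier to the image under $\psi$ of the convex hull of the training margins, which is what lets the training set contribute. Without it, a mirrored training set imposes no constraint, by Proposition 1. The upper-level mask is needed for tractability, by Theorem 1.

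## 6 Conclusion

For linear classifiers on sign features and the two losses of Section 2.1, we identified exactly which dropout rates make bilevel data cleaning a convex problem. We gave a globally convergent method for those rates and proved hardness for all other rational rates with a masked lower level. Under a naive Bayes model, we also showed that dropout protects all near-optimal weights from overfitting.

The results do not cover trainable hidden layers or the exact expectation of the logistic loss. They also do not compare dropout with weight decay.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Stiemke's lemma says that exactly one of the following holds: $Z\pi=0$ for some positive $\pi$, or $Z^\top e\ge0$ and $Z^\top e\ne0$ for some $e\in\mathbb R^d$.

The lower objective is $\sum_iq_i\chi(-\langle w,z_i\rangle)$. In the second alternative it strictly decreases along $e$ from every point, so it has no minimizer. In the first, given $w$, take $q_i\propto\pi_i/\chi'(-\langle w,z_i\rangle)$. The gradient at $w$ is then a multiple of $Z\pi=0$, and the objective is convex. ∎

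*Proof of Proposition 2.* Since $\ell_p''>0$, $\chi'>0$ and $\chi''\ge0$, the lower objective has a positive definite Hessian.

Let $q\in\Omega$. For each $w$ and $j$, some $i$ in the support of $q$ has $z_{ij}w_j=-|w_j|$. Together with $\ell_p\ge\log(1-p)$, this shows that the objective is coercive. So $w(q)$ exists and is unique, and it is smooth by the implicit function theorem. If $q\notin\Omega$, the objective is strictly monotone in some coordinate and has no minimizer.

For $z=\pm1$ write $\ell_p(zs)=a(s)-z\,b(s)$, where $a(s)=\frac12(\ell_p(s)+\ell_p(-s))$ and $b(s)=\frac12(\ell_p(-s)-\ell_p(s))$. From $\ell_p'(s)=-c/(c+e^s)$ we get

$$a'(s)=\frac{c\sinh s}{1+c^2+2c\cosh s},\qquad b'(s)=\frac{c(c+\cosh s)}{1+c^2+2c\cosh s}\ge\min(p,\tfrac12).\tag{6}$$

Hence

$$\frac d{ds}\ell_p(zs)=b'(s)\,(\varphi(s)-z).\tag{7}$$

So $w$ solves the lower level if and only if

$$\sum_iq_i\,\chi'(\Lambda_p(w;z_i))\,(\varphi(w)-z_i)=0.\tag{8}$$

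This gives $\varphi(w(q))=Z\mathcal T(q)$, which is the first formula in (4).

Let $\mathcal S$ be the map defined by the second formula in (4). Both $\mathcal T$ and $\mathcal S$ are smooth and preserve supports, so they map $\Omega$ into $\Omega$. The first formula gives $\mathcal S(\mathcal T(q))=q$. Conversely, $w=\psi(Z\pi)$ satisfies (8) for $q=\mathcal S(\pi)$, so $\mathcal T(\mathcal S(\pi))=\pi$. ∎

## B Proof of Lemma 1

Let $s=\psi(u)$. We have $\ell_{p'}'(s)=-1/(1+re^s)$ and $\varphi'(s)=(1+c\cosh s)/(c+\cosh s)^2$. Therefore

$$-h'(u)=\frac{(c+\cosh s)^2}{(1+re^s)(1+c\cosh s)}.\tag{9}$$

Put $t=e^{-s}$, $D=1+2ct+t^2$, $E=c+2t+ct^2$ and $B=ct^2+(4-2c^2)t+c$. Expanding gives

$$DE+(t^2-1)B=2t\,(ct^3+3t^2+3ct+2c^2-1).$$

Consequently

$$\frac d{ds}\log(-h')=\frac{(1-t^2)B}{DE}-\frac r{t+r}=-\frac{t\,Q(t)}{(t+r)DE}.$$

So $h''(u)$ has the sign of $Q(t)$, which proves the first claim.

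If $p'=1$, then $Q(0)=-c<0$. If $p=1/2$, then $Q(t)=(1+t)^3(t+2r-1)$. This proves parts 3 and 2.

For part 1 we have $r=1/c$, and

$$cQ(t)=c^2t^4+2c(3-c^2)t^3+6t^2+2c(1+c^2)t+3c^2-2.$$

If $c^2<2/3$, then $Q(0)<0$. If $2/3\le c^2\le1$, all coefficients are nonnegative. For $c\ge1$, put $y=c^{-2}$. Then

$$c^{-5}Q(cx)=x^4-2x^3+y(6x^3+2x)+y^2(6x^2+2x+3)-2y^3.$$

For each $x>0$ this is strictly increasing in $y\in(0,1]$. At $c=3$,

$$3Q(t)=(3t^2-6t-5)^2,$$

which is nonnegative and has a positive root. So $Q\ge0$ on $(0,\infty)$ for $1\le c\le3$, and $Q$ takes a negative value there for $c>3$.

The condition is therefore $\sqrt{2/3}\le c\le3$, which means $\sqrt6-2\le p\le3/4$. ∎

## C Proof of Theorem 1

### C.1 The convex case

By Lemma 1 and (5), $\Psi$ is convex. Suppose $q$ is stationary and $\Phi(q^*)<\Phi(q)$. Consider the smooth path $q(t)=\mathcal T^{-1}\big((1-t)\mathcal T(q)+t\mathcal T(q^*)\big)$ in $\Omega$.

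Convexity gives $\frac d{dt}\Phi(q(t))|_{t=0}\le\Phi(q^*)-\Phi(q)<0$. But this derivative is the limit of $\langle\nabla\Phi(q),q(t)-q\rangle/t\ge0$, a contradiction.

### C.2 The construction for parts 2 and 3

We reduce from unweighted Max-Cut, which is NP-hard (Garey et al., 1976). We use the familiar encoding of cuts as vertices of a cube on which a concave function is minimized. Constants in this appendix depend only on $p$ and $p'$. By Proposition 2 we may work in the variable $\pi$.

Let $\tau=1$ in part 2 and $\tau=1/2$ in part 3, and define

$$f(x)=\ell_{p'}\big(\tau\psi(2x-1)\big),\qquad 0<x<1.$$

This function is decreasing, and $f(x)+f(1-x)\ge0$. It is not convex:

- For $\tau=1$, this is Lemma 1.
- For $\tau=1/2$, we have $-f'(x)=1/\big((1+re^{s/2})\varphi'(s)\big)$ with $s=\psi(2x-1)$. Since $\varphi'(s)=O(e^{-s})$, $f'(x)\to-\infty$ as $x\to1$.

So there are $\gamma>0$, a rational $x_0>0$ and $x_1\in(x_0,1)$ with $f''\le-\gamma$ on $[x_0,x_1]$.

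**Training examples.** Given a graph $(V,E)$, choose an even $n=O(|V|)$ such that $x_0n$ is an integer, $x_0+2/n\le x_1$, and $|V|\le(1-x_0)n/2$. The training set has $n$ blocks:

- one block $\{i^+,i^-\}$ for each vertex $i$;
- $x_0n$ singleton blocks, whose union is $U$;
- at least $(1-x_0)n/2$ remaining singleton blocks, whose union is $U'$.

A *feature with set $S$* has positive training margin on $S$ and negative training margin elsewhere. If these margins are $\pm1$, its weight is $\psi(2\pi(S)-1)$ by (4). If they are $\pm1/\tau$, rescaling the coordinate shows that its weight is $\tau\psi(2\pi(S)-1)$.

**Edge features.** These have training margins $\pm1/\tau$, and margin $1$ on every validation example. For each edge $ij$, include:

- $L$ copies with set $U\cup\{i^+,j^-\}$;
- $L$ copies with set $U\cup\{i^-,j^+\}$;
- $2L$ copies with set $U'$.

They contribute $L\Gamma(\pi)$ to $\Lambda_{p'}$ on every validation example, where

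$$\Gamma(\pi)=\sum_{ij\in E}\Big[f\big(\pi(U)+\pi_{i^+}+\pi_{j^-}\big)+f\big(\pi(U)+\pi_{i^-}+\pi_{j^+}\big)+2f\big(\pi(U')\big)\Big].$$

The first two arguments are at most $1-\pi(U')$. Hence $\Gamma\ge0$ on $\Omega$.

**Balance features.** These have training margins $\pm1$. Let $H_1$ be the union of the first $n/2$ blocks. Let $H_2,\dots,H_R$ be all sets obtained by exchanging one block of $H_1$ for one outside it, so $R=1+n^2/4$. Include $2L'$ copies with set $H_a$ for each $a$.

**Validation examples.** There are $m=2R$ of them, indexed by $(a,e)$ with $a\le R$ and $e=\pm1$. Example $(a,e)$ has margin $e$ on all copies of $H_a$. On each other group of balance features, it has margin $1$ on half of the copies and $-1$ on the rest.

Put $\omega_a=\psi(2\pi(H_a)-1)$. Since $\ell_{p'}(s)\ge-p's$,

$$\Lambda_{p'}(w;v_{(a,e)})\ge L\Gamma(\pi)-2L'p'e\,\omega_a,\tag{10}$$

with equality when all $\omega_a$ vanish.

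Define $J=\chi^{-1}\circ\Psi$ and $\beta(\pi)=\max_a|2\pi(H_a)-1|$. Let $P\subset\Omega$ be the cube of all $\pi$ that give each block mass $1/n$. We claim that

$$J=L\Gamma\ \text{ on }P,\qquad J\ge L\Gamma\ge0\ \text{ on }\Omega,\qquad J\ge\frac{2L'p'\beta}m-2\ \text{ on }\Omega.\tag{11}$$

The first statement is the equality case of (10). The second follows from (10) and Jensen's inequality.

For the third, $|\varphi(s)|\le|s|$ gives $\max_a|\omega_a|\ge\beta$. So some validation example has $\Lambda_{p'}\ge2L'p'\beta$. By convexity and $\chi(0)\le1$,

$$\chi(J)\ge\chi(2L'p'\beta)/m\ge\chi(2L'p'\beta/m)-1.$$

Since $J\ge0$, we have $\chi(J+2)\ge\chi(J)+1$, which proves the claim.

**The objective on $P$.** The function $\Gamma$ is concave on $P$. The vertices of $P$ correspond to cuts. At a cut with $k$ edges, $\Gamma=\Gamma_0-\nu k$, where

$$\Gamma_0=2|E|\big[f(x_0+\tfrac1n)+f(|U'|/n)\big],\qquad \nu=2f(x_0+\tfrac1n)-f(x_0)-f(x_0+\tfrac2n)\ge\frac\gamma{n^2}.$$

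Hence $\Gamma^*:=\min_P\Gamma=\Gamma_0-\nu k^*$, where $k^*$ is the maximum cut size. Also $0\le\Gamma^*\le Cn^2$.

### C.3 Hardness

Comparing $H_1$ with the other $H_a$ shows that any two block masses differ by at most $2\beta$. So $\pi$ is within $\ell_1$-distance $2n\beta$ of $P$.

On $P$, all arguments of $f$ in $\Gamma$ lie in a compact subinterval of $(0,1)$ that does not depend on $n$. Therefore $\Gamma(\pi)\ge\Gamma^*-Cn^3\beta$ whenever $n\beta$ is below a small constant.

Choose $\beta_0=\Theta(n^{-5})$ so that $\beta\le\beta_0$ implies $\Gamma\ge\Gamma^*-\nu/2$. Then choose $L'=O(Ln^9)$ with $2L'p'\beta_0/m-2\ge L\Gamma^*$. Applying (11) in the two cases $\beta\le\beta_0$ and $\beta>\beta_0$ gives

$$L\big(\Gamma_0-\nu(k^*+\tfrac12)\big)\le\chi^{-1}(\Phi^*)\le L(\Gamma_0-\nu k^*).$$

For rational $p,p'$, the numbers $\Gamma_0$ and $\nu$ can be computed to any inverse-polynomial accuracy in polynomial time. So for large $n$, an estimate of $\chi^{-1}(\Phi^*)$ with error $o(L/n^2)$ determines $k^*$.

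Take $L=n^{\lceil14/\alpha\rceil}$. The instance has polynomial size, with $d=O(Ln^{11})$. Hence $d^{1-\alpha}=O(L/n^3)$, which proves the first hardness claim.

For either loss, a factor $1+\epsilon$ in $\Phi^*$ changes $\chi^{-1}(\Phi^*)$ by $O(\epsilon(1+\chi^{-1}(\Phi^*)))=O(\epsilon Ln^2)$. For $\epsilon=N^{-5}\le n^{-5}$ this is $O(L/n^3)$, which proves the second.

### C.4 A non-global local minimizer

Take $L=1$ and the tree with two adjacent centers, each carrying two leaves. Let $\pi^0\in P$ be the cut that separates the centers from the leaves. It has 4 edges, the maximum cut has 5, and moving any one vertex gives a cut with 3.

By concavity, $\pi^0$ is a strict local minimizer of $\Gamma$ on $P$, and $\Gamma(\pi^0)>\Gamma^*$. Choose a closed ball $\mathcal B\subset\Omega$ of $\Delta_N$ around $\pi^0$ such that:

- $\Gamma>\Gamma^*$ on $\mathcal B$;
- $\Gamma>\Gamma(\pi^0)$ on $(\mathcal B\cap P)\setminus\{\pi^0\}$.

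The part of the bounding sphere where $\Gamma\le\Gamma(\pi^0)$ is compact and disjoint from $P$. So $\beta$ is bounded away from zero there. For large $L'$, (11) then gives $J>J(\pi^0)$ on the whole sphere.

The minimizer of $J$ on $\mathcal B$ is thus a local minimizer on $\Omega$. Its value exceeds $\Gamma^*\ge\inf J$. Applying $\mathcal T^{-1}$ gives a non-global local minimizer of $\Phi$. ∎

## D Proof of Theorem 2

We adapt the Soft-Bayes analysis of Orseau et al. (2017). The additional step is to control the largest score through $2d$ sets of examples instead of $N$ individual examples.

By Lemma 1, $r>0$. With $s=\psi(u)$, equation (9) gives

$$\kappa(u):=-(1+u)h'(u)=\frac{c+e^s}{1+re^s}\cdot\frac{c+\cosh s}{1+c\cosh s}\in(0,K].\tag{12}$$

For $e=\pm1$ let $S_{je}=\{i:z_{ij}=e\}$. These sets are nonempty, and $(1+ez_{ij})/(1+eu_j)=\mathbf 1\{i\in S_{je}\}/\pi^t(S_{je})$. Substituting (12) into the score gives

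$$s_i^t=\omega_0+\sum_{j,e}\omega_{je}\frac{\mathbf 1\{i\in S_{je}\}}{\pi^t(S_{je})},\qquad \omega_{je}=\frac{\kappa(eu_j)}{Kd}\sum_{k:\,v_{kj}=e}\rho_k,\qquad\omega_0=1-\sum_{j,e}\omega_{je}\ge0.$$

Thus $s_i^t\ge0$ and $\sum_i\pi_i^ts_i^t=1$. All iterates are therefore positive points of $\Delta_N$.

For a nonempty set $S$, let $X_S^t$ be the $\pi^t$-weighted average of $s^t$ over $S$. Then $\pi^{t+1}(S)=\pi^t(S)(1+\eta X_S^t)/(1+\eta)$. Since $\pi^0(S)\ge1/N$ and $\pi^T(S)\le1$,

$$\sum_{t<T}\log(1+\eta X_S^t)\le\log N+\eta T.\tag{13}$$

Let $X^t=\max_is_i^t$. We have $X^t_{S_{je}}\ge\omega_0+\omega_{je}/\pi^t(S_{je})$, so $X^t\le\sum_{j,e}X^t_{S_{je}}$. By (13) and subadditivity of $\log(1+\cdot)$,

$$\sum_{t<T}\log(1+\eta X^t)\le2d(\log N+\eta T).\tag{14}$$

Fix $\pi^*\in\Omega$ and put $\epsilon'=\epsilon/(Kd)\le1$, so that $4d\eta=\epsilon'/2$. Suppose that $\langle\pi^*,s^t\rangle>1+\epsilon'$ for all $t<T$. Using $\log(1+x)\ge x/(1+x)$ and $1/(1+x)\ge1-\log(1+x)$,

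$$\sum_i\pi_i^*\log(1+\eta s_i^t)\ge\frac{\eta\langle\pi^*,s^t\rangle}{1+\eta X^t}\ge\eta(1+\epsilon')\big(1-\log(1+\eta X^t)\big).$$

Sum over $t$. Bound the left side by (13) for singletons and the right side by (14). This gives

$$\log N+\eta T\ge\eta(1+\epsilon')T-4d\eta(\log N+\eta T).$$

So $\eta\epsilon'T/2\le\frac32\log N$, that is, $T\le24K^2d^3\epsilon^{-2}\log N$. This contradicts the choice of $T$.

Hence $\langle\pi^*,s^t\rangle\le1+\epsilon'$ for some $t$. At that iteration let $W=\frac1m\sum_k\chi'(\Lambda_{p'}(w^t;v_k))$, which is at most $\Psi(\pi^t)$. Convexity of $\Psi$ gives

$$\Psi(\pi^t)-\Psi(\pi^*)\le W\langle g,u-Z\pi^*\rangle=WKd\big(\langle\pi^*,s^t\rangle-1\big)\le\epsilon\Psi(\pi^t).$$

Thus $(1-\epsilon)\Phi(\hat q)\le\Psi(\pi^*)$ for every $\pi^*\in\Omega$. ∎

## E Proof of Theorem 3

**The population objective.** Let $\theta=b\circ\psi$, with $b$ as in Appendix A, and let $\bar\Lambda(u)=\mathbb E_{z\sim P_\mu}\Lambda_p(\psi(u);z)$. Then

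$$\Lambda_p(\psi(u);v)=\bar\Lambda(u)-\langle v-\mu,\theta(u)\rangle.\tag{15}$$

By (7), $\frac d{dx}\ell_p(z\psi(x))=\theta'(x)(x-z)$. Taking $z=1$ gives $\theta'(x)=\kappa(x)/(1-x^2)$. Since $r=1/c$, (12) shows that $\kappa$ lies between $1$ and $c$. Also,

$$\mathcal E(u):=\bar\Lambda(u)-\bar\Lambda(\mu)=\sum_j\int_{\mu_j}^{u_j}(x-\mu_j)\,\theta'(x)\,dx.$$

In particular $\bar\Lambda(\mu)\le\bar\Lambda(0)=0$. Let $\bar u$ denote $u$ clipped to $[-3/4,3/4]^d$. Since $\|\mu\|_\infty\le1/2$, the integral formula gives

$$\|u-\mu\|^2\le C\mathcal E(u),\qquad\|\theta(u)-\theta(\bar u)\|_1\le4\mathcal E(u),\qquad\mathcal E(u^\circ)\le C\|u^\circ-\mu\|^2.\tag{16}$$

**Three events.** Let $\zeta=\frac1m\sum_kv_k-\mu$. Each of the following holds with probability at least $1-\delta/3$:

$$\|\zeta\|_\infty\le\tfrac18,\tag{17}$$

$$\max_k\langle\mu-v_k,\theta(u^\circ)\rangle\le C\|u^\circ\|\sqrt{\log(m/\delta)},\tag{18}$$

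$$\sup_{u\in\operatorname{conv}\{z_i\}}\langle\zeta,\theta(\bar u)\rangle\le C\sqrt{d\log(N/\delta)/m}.\tag{19}$$

The first two follow from Hoeffding's inequality and a union bound.

For (19) we use the contraction lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). It states that for $1$-Lipschitz functions $\phi_j$, a bounded set $A\subset\mathbb R^d$ and independent uniform signs $\varepsilon_j$,

$$\mathbb E\sup_{x\in A}\sum_j\varepsilon_j\phi_j(x_j)\le\mathbb E\sup_{x\in A}\sum_j\varepsilon_jx_j.$$

The coordinates of $\zeta$ are independent and centered, and $u_j\mapsto\theta(\bar u_j)$ is $C$-Lipschitz. Symmetrize, and apply the lemma conditionally on $\zeta$. This bounds the expected supremum in (19) by

$$C\,\mathbb E\max_i\sum_j\varepsilon_j\zeta_jz_{ij}\le C\sqrt{\log N}\;\mathbb E\|\zeta\|\le C\sqrt{d\log N/m}.$$

Each of the $md$ independent validation bits changes the supremum by at most $C/m$. McDiarmid's inequality now gives (19).

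**Estimation error.** Assume (17)–(19). By (15), (16) and (18), every validation example has $\Lambda_p(\psi(u^\circ);v_k)\le\bar\Lambda(\mu)+C\Xi$. By Proposition 2, $\psi(u^\circ)$ is a lower-level solution. Hence $\Phi^*\le\chi(\bar\Lambda(\mu)+C\Xi)$.

For both losses, $\chi(x)\le2\chi(x')$ implies $x\le x'+\max(x',0)+\log3$. Since $\bar\Lambda(\mu)\le0$, any $q$ with $\Phi(q)\le2\Phi^*$ therefore satisfies

$$\chi^{-1}(\Phi(q))\le\bar\Lambda(\mu)+C\Xi.$$

Let $u=\varphi(w(q))$, which lies in $\operatorname{conv}\{z_i\}$ by (4). Jensen's inequality, together with (15)–(17) and (19), gives

$$\chi^{-1}(\Phi(q))\ge\bar\Lambda(u)-\langle\zeta,\theta(\bar u)\rangle-\langle\zeta,\theta(u)-\theta(\bar u)\rangle\ge\bar\Lambda(\mu)+\tfrac12\mathcal E(u)-C\Xi.$$

So $\mathcal E(u)\le C\Xi$, and the first claim follows from (16).

**Test error.** Put $\alpha=\sqrt\Xi/\|\mu\|+\|\mu\|_\infty^2$. We may assume that $\alpha$ is below a small constant, since otherwise the claim is trivial.

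The function $\psi$ is odd and smooth, with $\psi'(0)=1/(1-p)$. Hence $(1-p)\psi(\bar u)=\mu+e$ with $\|e\|\le C\alpha\|\mu\|$. By (6) and (16),

$$\|\psi(u)-\psi(\bar u)\|_1\le C\Xi\le C\alpha^2\|\mu\|^2.$$

So $\langle w(q),z\rangle\le0$ implies $\langle\mu+e,z-\mu\rangle\le-(1-C\alpha)\|\mu\|^2$. By Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac{(1-C\alpha)^2\|\mu\|^2}{2(1+C\alpha)^2}\Big).\qquad∎$$

## F Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* We use Assouad's method. Let the training margins be $\pm H_1,\dots,\pm H_d$, where the $H_a$ are the columns of a Hadamard matrix. Put $k=\lceil\sqrt{md}\rceil\le d$. Let $\mu=\frac1{4k}\sum_{a\le k}e_aH_a$ with independent uniform signs $e_a$. Every such $\mu$ meets the stated conditions.

Flipping one sign changes $\mu$ by a vector of squared norm $d/(4k^2)\le1/(4m)$. The Kullback–Leibler divergence between the two laws of the validation set is at most $m\cdot\frac{16}{15}\cdot\frac1{4m}=\frac4{15}$. By Pinsker's inequality, their total variation distance is below $1/2$.

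So the sign of $\langle\hat\mu,H_a\rangle$ differs from $e_a$ with probability at least $1/4$. Each such mistake costs at least $d/(16k^2)$ in squared error, in orthogonal directions. The average risk is therefore at least $d/(64k)\ge\frac1{128}\sqrt{d/m}$. ∎

*Proof of Theorem 4.* Here $\|\mu\|^2=\sqrt d$. For any mean $\mu$, Jensen's inequality bounds the Bayes error from below:

$$\frac12\sum_x\min\big(P_\mu(x),P_{-\mu}(x)\big)=\frac12\prod_j\sqrt{1-\mu_j^2}\;\mathbb E_x\,e^{-|\langle\operatorname{artanh}\mu,\,x\rangle|}\ge\frac12\prod_j\sqrt{1-\mu_j^2}\;e^{-\|\operatorname{artanh}\mu\|}.\tag{20}$$

The expectation is over uniform $x\in\{\pm1\}^d$.

*Part 1.* Let $u^\circ$ be the mean of the $d$ clean margins. With probability tending to one, $\|u^\circ\|_\infty\le3/4$ and $\|u^\circ-\mu\|^2\le\log d$. In particular, Assumption 1 holds. Theorem 3 with $\delta=1/d$ has $\Xi=O(\sqrt{d/\log d})=o(\|\mu\|^2)$, which gives the upper bound. The lower bound is (20).

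*Part 2.* The mirrored margins sum to zero. By Proposition 1, every $w$ solves the lower level for some positive weights. Take $w=-\mu+\frac4{\sqrt d}\sum_kv_k$.

By Chebyshev's inequality and a union bound, with probability tending to one we have $\langle v_k,\mu\rangle\le2\sqrt d$ and $\langle v_k,v_l\rangle\ge-d/(4m)$ for all $k\ne l$. Then $\langle w,v_k\rangle\ge\sqrt d$ for every $k$. So the validation loss of $tw$ tends to $0$ as $t\to\infty$.

However, $\|w+\mu\|\le4m=o(\|\mu\|)$. By Hoeffding's inequality, $\mathbb P(\langle w,z\rangle\ge0)\le e^{-(1/2-o(1))\sqrt d}$.

*Part 3.* Draw $\mu$ uniformly from $\{\pm a\}^d$, where $a=d^{-1/4}$. Given the validation set, the coordinates of $\mu$ remain independent. So a test margin has conditional law $P_{\hat\mu}$, where $\hat\mu$ is the posterior mean.

Let $P_+$ and $P_-$ be the laws of the $m$ validation bits in one coordinate when its mean is $a$ or $-a$. Then

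$$\mathbb E\hat\mu_j^2=a^2\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le a^2\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2a^2\big(1-(1-a^2)^{m/2}\big)\le ma^4.$$

Thus $\mathbb E\|\hat\mu\|^2\le m$. By (20), any rule has conditional error at least $\frac12e^{-\|\hat\mu\|^2-2\|\hat\mu\|}$. By Jensen's inequality, its average error is at least $\frac12e^{-m-2\sqrt m}=e^{-O(\log^2d)}$.

Finally, the unordered mirrored training set has the same law under $\mu$ and $-\mu$. The errors of any classifier under these two means sum to one, so one of the two expected errors is at least $1/2$. ∎
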